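# A Short Proof of Identification by Quasi-Instrumental Sets in Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-instrumental sets identify coefficients of a linear structural equation model from several instruments at once. Each instrument has its own conditioning set, and known direct effects may be subtracted from the instruments and the outcome. Chen, Kumor and Bareinboim proved this criterion by expanding partial covariances and adapting a monomial non-cancellation argument of Brito and Pearl. We give a short proof that needs neither. The identifying equations are read directly from the structural equations. For a shortest system of paths, their determinant factors, one row at a time, as parameters are set to zero. The only graphical results assumed are two standard facts about d-separation.

## 1 Introduction

A causal effect can be estimated from observational data only if the data and the modeling assumptions determine it. In a linear structural equation model (SEM), the question is whether a coefficient is a function of the covariance matrix.

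Instrumental variables are the classical tool. Brito and Pearl (2002) extended them to sets of instruments with separate conditioning sets. Chen, Pearl and Bareinboim (2016) obtained further instruments, called *auxiliary variables* (AVs), by subtracting known direct effects. Chen, Kumor and Bareinboim (2017), henceforth CKB, combined these ideas in *quasi-instrumental sets*. Their main theorem (CKB, Theorem 3) says that such a set identifies its target coefficients, and their algorithm qID applies it repeatedly.

The proof in CKB spans four appendices. It calculates how AVs change determinants of covariances, proves three lemmas on partial covariances, and translates between two definitions of instrumental sets. It then modifies the proof of Brito and Pearl, which tracks one monomial through a determinant whose entries are numerators of partial correlations.

In this paper, we prove the full theorem without path-tracing rules, monomial tracking, or any earlier identification or rank theorem. We also recover CKB's characterization of conditional independence for AVs, and their comparison of qID with the general half-trek (g-HT) algorithm. Section 5 explains which ideas come from earlier work. All proofs are in the Appendix.

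## 2 Preliminaries

Let $G$ be a graph with directed and bidirected edges and no directed cycle. Its linear SEM is
$$v=\sum_{w\in Pa(v)}\lambda_{wv}\,w+u_v .$$
The errors are centered and jointly normal. Their covariance matrix $\Omega$ is positive definite, and $\Omega_{vw}=0$ unless $v=w$ or $v\leftrightarrow w$. The parameters, one per edge and one error variance per node, range over an open set $\Theta$. If $\Sigma$ is the covariance matrix of the variables, the partial covariance is
$$\sigma(a,b\mid W)=\sigma(a,b)-\sigma(a,W)\,\Sigma_{WW}^{-1}\,\sigma(W,b).\tag{1}$$
It is bilinear in $a,b$, and is a rational function of the parameters with no pole in $\Theta$.

Let $K$ be a set of directed edges whose coefficients are known. A coefficient is *identified* if, outside a null subset of $\Theta$, it is a function of $\Sigma$ and the coefficients of $K$. We do not standardize the variables. Doing so would only rescale the rows and columns of the linear system below.

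We write $Inc(v)$ for the directed edges into $v$, and $Anc_H(S)$ for the ancestors of $S$ in a graph $H$. Every node is its own ancestor and descendant. Nodes joined by a bidirected edge are *siblings*.

Paths have distinct nodes and may consist of one node. A *trek* from $z$ to $x$ is a path $p$ without colliders:
$$z\leftarrow\cdots\leftarrow t\rightarrow\cdots\rightarrow x\qquad\text{or}\qquad z\leftarrow\cdots\leftarrow t\leftrightarrow s\rightarrow\cdots\rightarrow x .$$
The set $\mathrm{Left}(p)$ consists of the nodes from $z$ to $t$. The set $\mathrm{Right}(p)$ consists of those from $t$ to $x$ in the first form, and from $s$ to $x$ in the second. We call $p$ a *half-trek* if $\mathrm{Left}(p)=\{z\}$, and write $p[v]$ for the part of $p$ from $v$ to $x$. A family of treks has *no sided intersection* if its left sides are pairwise disjoint and its right sides are pairwise disjoint.

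The notation $(a\perp b\mid W)_H$ means d-separation in $H$, with $a\ne b$ and $a,b\notin W$. We use two standard facts.

**(S)** $(a\perp b\mid W)_H$ holds if and only if $\sigma(a,b\mid W)=0$ in every linear SEM with graph $H$ (Spirtes et al., 1998).

**(M)** Replace each bidirected edge of $H$ by a new common parent of its ends. Let $M_H(S)$ be the undirected graph obtained by restricting to the ancestors of $S$, joining nodes with a common child, and dropping directions. Then $(a\perp b\mid W)_H$ holds if and only if $W$ separates $a$ from $b$ in $M_H(\{a,b\}\cup W)$ (Lauritzen et al., 1990).

## 3 Auxiliary Variables and Quasi-Instrumental Sets

For $F\subseteq K\cap Inc(z)$, the associated AV is
$$z^*=z-\sum_{(w\to z)\in F}\lambda_{wz}\,w .$$
Subtracting edges has the same effect as deleting them, provided that we never look downstream of their heads.

**Lemma 1.** *Let $H$ be obtained from $G$ by deleting directed edges, and put*
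$$\tilde v=v-\sum_{w\to v\text{ deleted}}\lambda_{wv}\,w .$$
*Suppose that, in $H$, no head of a deleted edge is a proper ancestor of a node of $T$. Then $(\tilde v)_{v\in T}$ has the distribution of $T$ in the SEM with graph $H$ and the same remaining parameters.*

**Theorem 1** (CKB, Theorem 1). *If $W\cup\{y\}$ contains no descendant of $z$, then $\sigma(z^*,y\mid W)$ equals $\sigma(z,y\mid W)$ computed in $G-F$. It vanishes identically if and only if $(z\perp y\mid W)_{G-F}$.*

Now fix edges $E=\{x_1\to y,\dots,x_k\to y\}$ with coefficients $\alpha_1,\dots,\alpha_k$. Let $G_0$ be $G$ with $E$ and $K\cap Inc(y)$ deleted, and put
$$y^*=y-\sum_{(w\to y)\in K\setminus E}\lambda_{wy}\,w .$$

**Definition 1.** A trek $p$ in $G$ from a node $z$ to some $x_j$ is *usable* if there are a node set $W$ and an edge set $F\in\{\emptyset,\ K\cap Inc(z)\}$ such that

- **(a)** $W$ contains no descendant of $y$ and, if $F\neq\emptyset$, no descendant of $z$;
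- **(b)** $(z\perp y\mid W)_H$, where $H=G_0-F$;
- **(c)** $p$ contains no node of $W$ and no edge of $F$.

We call $(W,F)$ a *witness* for $p$. Nodes $z_1,\dots,z_k$ form a *quasi-instrumental set* for $E$ if there are usable treks $p_i$ from $z_i$ to $x_i$ with no sided intersection.

This is Definition 5 of CKB, whose two alternatives are the two choices of $F$. We have made two of their conventions explicit. First, the paths have no colliders (their Definition 1 and Appendix E). Second, a path avoids the edges subtracted from its instrument (their Corollary 1 and Appendix C). The second convention is necessary. In the graph $z\leftarrow x\to y$, $x\leftrightarrow y$, with $x\to z$ known, $z^*$ is independent noise and $x\to y$ is not identified.

**Theorem 2** (main theorem; CKB, Theorem 3). *If $E$ has a quasi-instrumental set, then $\alpha_1,\dots,\alpha_k$ are identified.*

The proof has three steps. First, each usable trek supplies a linear equation.

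**Lemma 2.** *If a trek from $z$ is usable with witness $(W,F)$, then*
$$\sigma(z^*,y^*\mid W)=\sum_{j=1}^k\sigma(z^*,x_j\mid W)\,\alpha_j .$$

Second, usable treks can be shortened until they have a simple form. As in CKB's proof, this may change the instruments.

**Lemma 3.** *Let $v$ lie on a usable trek $p$. If $v\in\mathrm{Left}(p)$, or if some usable trek starts at $v$, then $p[v]$ is usable.*

**Lemma 4.** *Choose a quasi-instrumental set for $E$, and treks for it, with the smallest total number of edges. Then the treks are half-treks, and they can be numbered so that $z_m$ lies on none of $p_1,\dots,p_{m-1}$, for every $m$.*

Third, such a system gives independent equations.

**Lemma 5.** *For treks as in Lemma 4, with witnesses $(W_i,F_i)$, the matrix $A_{ij}=\sigma(z_i^*,x_j\mid W_i)$ is invertible at some point of $\Theta$.*

For example, take $p_1=z_1\leftrightarrow x_1$ and $p_2=z_2\to z_1\to x_2$, and set all other edge parameters to zero. Then $z_2$ is uncorrelated with every node off $p_2$, including $x_1$ and all of $W_2$. Hence $\det A=A_{11}\,\sigma(z_2,x_2)$. To see that $A_{11}$ is a nonzero function, set the parameters of $p_2$ to zero as well, which leaves $A_{11}=\Omega_{z_1x_1}$. The general proof repeats this step $k$ times.

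## 4 The Identification Algorithm

The algorithm qID adds a set $E$ to $K$ whenever $E$ has a quasi-instrumental set, and stops when $K$ can no longer grow. By Theorem 2, it adds only identified coefficients, since a finite union of null sets is null.

The g-HT algorithm (Chen, 2016; see also Chen, Pearl and Bareinboim, 2016) instead adds $E\subseteq Inc(y)$, with set of tails $X$, when some set $Z$ of $|E|$ nodes satisfies the following conditions.

1. $Z$ contains neither $y$ nor a sibling of $y$.
2. There is a system of half-treks from $Z$ onto $X$ with no sided intersection.
3. No half-trek leads from $Z$ to $Pa(y)\setminus X$.
4. For $z\in Z$, the set $K$ contains every edge of $Inc(z)$ that lies on a half-trek from $y$ to $z$, or on a trek from $z$ to $Pa(y)\setminus X$.

**Theorem 3** (CKB, Theorem 4). *Every coefficient identified by the g-HT algorithm is identified by qID. Some models are fully identified by qID but not by the g-HT algorithm.*

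This comparison is purely graphical and plays no part in the proof of Theorem 2. We include it for completeness.

## 5 Discussion and Related Work

The closest arguments are those of CKB and Brito and Pearl (2002), and we keep their graphical ideas. Moving an instrument along the left side of its trek comes from Lemma 2 of Brito and Pearl. Exchanging instruments around a cycle, with a case distinction to choose the new conditioning sets, comes from Appendix D of CKB. Our Lemma 3 justifies both moves with one consequence of (M). Restricting a separator to ancestors is standard, and van der Zander, Textor and Liśkiewicz (2015) use it for instruments. Shortest trek systems are used by Foygel, Draisma and Drton (2012) and by Ankan et al. (2023).

The main savings are algebraic. Lemmas 1 and 2 subtract the *unknown* effects from $y$ as well as the known effects from $z$. This removes the need to compute how an AV covaries with its descendants, and replaces CKB's Appendix A and Conditional Edge Lemmas.

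Lemma 5 rests on the same absence of paths that Brito and Pearl record in their Lemmas 3–5. They use it to exclude competing monomials, after expanding partial correlations recursively. We apply the familiar device of setting parameters to zero, one trek at a time. The conditioning and the subtraction then disappear from the row under consideration. In particular, the repeated coefficients introduced by AVs, which led CKB to rework the earlier proof, need no attention.

The rank arguments of Foygel et al. (2012), Weihs et al. (2018), Kumor, Chen and Bareinboim (2019) and Ankan et al. (2023) do not treat a separate conditioning set in each row. We use none of them.

## 6 Conclusion

Identification by quasi-instrumental sets follows from the structural equations, a shortest choice of treks, and an induction on leading minors. Taking $K=\emptyset$ gives a short proof of the generalized instrumental set criterion as well.

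## Appendix A. Proofs for Auxiliary Variables

**Proof of Lemma 1.** Let $v\in Anc_H(T)$. No parent $w$ of $v$ in $H$ is the head of a deleted edge, so $\tilde w=w$. Thus
$$\tilde v=\sum_{w\in Pa_H(v)}\lambda_{wv}\,\tilde w+u_v .$$
These are the structural equations of $H$ on $Anc_H(T)$, and by acyclicity their solution is unique. ∎

**Proof of Theorem 1.** Apply Lemma 1 with $H=G-F$ and $T=\{z,y\}\cup W$, and then apply (S). ∎

**Proof of Lemma 2.** Put $T=\{z,y\}\cup W$. We first observe:

> **(†)** In $H$, the node $y$ is not a proper ancestor of any node of $T$. If $F\ne\emptyset$, neither is $z$.

By (a) and acyclicity, a violation could only be a directed path from $y$ to $z$, or from $z$ to $y$ with $F\neq\emptyset$. Such a path avoids $W$ by (a), contrary to (b).

So Lemma 1 applies. Here $\tilde z=z^*$, $\tilde y=y^*-\sum_j\alpha_jx_j$, and $\tilde w=w$ for $w\in W$. By (b) and (S),
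$$\sigma\Big(z^*,\ y^*-\sum_j\alpha_jx_j\ \Big|\ W\Big)=0 .$$
Bilinearity gives the result. ∎

## Appendix B. Proof of the Main Theorem

**Proof of Lemma 3.** Let $p$ start at $z$ and have witness $(W,F)$, and put $H=G_0-F$. We have $y\notin\mathrm{Right}(p)$ by acyclicity. Also $y\notin\mathrm{Left}(p)$, since otherwise $p$ would contain a directed path of $H$ from $y$ to $z$, contrary to (†). Hence $p$ is a trek of $H$ that avoids $y$. We claim:

> **(‡)** If $v\in Anc_H(\{z,y\})$ lies on $p$, then $(v\perp y\mid W_v)_H$, where $W_v=W\cap Anc_H(\{v,y\})$.

The part of $p$ from $z$ to $v$ consists of ancestors of $z$ or $v$. It is therefore a path in $M=M_H(\{z,y\}\cup W)$, and it avoids $W$. Since $W$ separates $z$ from $y$ in $M$, it also separates $v$ from $y$. Thus $W_v$ separates them in the subgraph $M_H(\{v,y\})=M_H(\{v,y\}\cup W_v)$, and (M) gives (‡).

Now let $v$ be as in the lemma. We may assume $v\ne z$.

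*Case 1: $v\in Anc_H(\{z,y\})$.* If $F\ne\emptyset$, then $z\notin Anc_H(\{v,y\})$ by (†). Restoring $F$ therefore does not change $M_H(\{v,y\})$, so the separation in (‡) also holds in $G_0$. Hence $(W_v,\emptyset)$ is a witness for $p[v]$.

*Case 2: $v\notin Anc_H(\{z,y\})$.* Then $v\notin\mathrm{Left}(p)$, so $p[v]$ is a directed path and some usable trek starts at $v$. Let $(W',F')$ be a witness for that trek. By (‡), applied to that trek at its first node, we may assume $W'\subseteq Anc_{G_0}(\{v,y\})$.

By (†), $Anc_{G_0}(y)=Anc_H(y)$, and this set does not contain $v$. So no node of $p[v]$ after $v$ is an ancestor of $v$ or $y$ in $G_0$. Hence $p[v]$ avoids $W'$. It has no edge into $v$, so it also avoids $F'$. Thus $(W',F')$ is a witness for $p[v]$. ∎

**Proof of Lemma 4.** Let $t$ be the last node of $\mathrm{Left}(p_i)$. Then $p_i[t]$ is usable by Lemma 3, and its sides are contained in those of $p_i$. Minimality gives $t=z_i$, so $p_i$ is a half-trek.

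Next, every nonempty set $I$ of indices contains an $i$ such that $z_i$ lies on no $p_j$ with $j\in I\setminus\{i\}$. Otherwise, choose for each $i\in I$ an index $f(i)\in I\setminus\{i\}$ with $z_i$ on $p_{f(i)}$. The map $f$ has a cycle $C$. For all $i\in C$ simultaneously, replace $p_{f(i)}$ by $p_{f(i)}[z_i]$.

The new treks are usable by Lemma 3. They are directed and strictly shorter, because $z_i\ne z_{f(i)}$. The left sides $\{z_i\}$ have been permuted and no right side has grown, so there is still no sided intersection. This contradicts minimality.

Now choose the last trek from the whole family, the next to last from those remaining, and so on. ∎

**Proof of Lemma 5.** Let $D_m$ be the leading $m\times m$ minor of $A$, with $D_0=1$. Let $\Theta_m\subseteq\Theta$ be the set on which every edge outside $p_1,\dots,p_m$ has parameter zero. We show by induction that $D_m\neq0$ somewhere on $\Theta_m$. This is clear for $m=0$.

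Consider a point of $\Theta_m$, and discard the edges outside $p_1,\dots,p_m$. The remaining directed edges form the disjoint directed paths $\mathrm{Right}(p_1),\dots,\mathrm{Right}(p_m)$. Since $z_m$ lies on no earlier trek and $p_m$ is a half-trek, three things follow.

- No directed edge enters $z_m$, so $z_m^*=z_m=u_{z_m}$.
- The only possible sibling of $z_m$ is the next node of $p_m$.
- No directed edge leads from a node of $p_m$ to a node off $p_m$. So each variable off $p_m$ is a combination of errors of nodes off $p_m$.

Consequently $z_m^*$ is uncorrelated with every variable off $p_m$. These include $x_1,\dots,x_{m-1}$ and all of $W_m$. By (1), $A_{mj}=0$ for $j<m$, and $A_{mm}=\sigma(z_m,x_m)$. Therefore
$$D_m=\sigma(z_m,x_m)\,D_{m-1}\qquad\text{on }\Theta_m.\tag{2}$$
Substituting along $\mathrm{Right}(p_m)$ shows that $\sigma(z_m,x_m)$ is the product of the edge parameters of $p_m$, multiplied by $\Omega_{z_mz_m}>0$ if $p_m$ has no bidirected edge.

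By induction, $D_{m-1}\ne0$ at some point of $\Theta_{m-1}\subseteq\Theta_m$. Perturb that point within $\Theta_m$ so that all edge parameters of $p_m$ are nonzero. A small enough perturbation keeps $D_{m-1}\neq0$, and then $D_m\ne0$ by (2). ∎

**Proof of Theorem 2.** Choose treks as in Lemma 4. Lemma 2 gives $A\alpha=b$, where $b_i=\sigma(z_i^*,y^*\mid W_i)$. Both $A$ and $b$ are functions of $\Sigma$ and the known coefficients. By Lemma 5, $\det A$ is a nonzero rational function on $\Theta$, so its zero set is null. Outside that set, $\alpha=A^{-1}b$. ∎

## Appendix C. Comparison with the g-HT Algorithm

**Proof of Theorem 3.** Let $K$ be the set at which qID stops. For every instrument $z$ below, take $F=K\cap Inc(z)$.

*Containment* (following Chen, Pearl and Bareinboim, 2016). By induction on the steps of the g-HT algorithm, it suffices to show that conditions 1–4 make $Z$ a quasi-instrumental set. Take $W=\emptyset$ and the half-treks of condition 2. Then (a) and (c) hold.

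If (b) fails, there is a trek from some $z\in Z$ to $y$ in $H$. Suppose it ends with $q\to y$. Then $q\in Pa(y)\setminus X$, and by condition 3 the trek begins with an edge of $Inc(z)$. Otherwise its reverse is a half-trek from $y$, which ends with an edge of $Inc(z)$ by condition 1. In both cases, condition 4 puts that edge in $F$, a contradiction.

*Strictness.* Consider the following graph, patterned on CKB's example, with no coefficients known initially:
$$w\to t,\quad x\to y,\quad w\to y,\quad t\to y,\quad a\to b,\quad a\to c,$$
$$x\leftrightarrow w,\quad t\leftrightarrow y,\quad a\leftrightarrow y,\quad a\leftrightarrow b,\quad a\leftrightarrow c,\quad x\leftrightarrow b,\quad t\leftrightarrow c .$$
The rows of this table show in turn that every directed edge belongs to $K$.

| $E$ | Treks | $W$ | Why (b) holds in $H$ |
|---|---|---|---|
| $w\to t$ | $w$ | $\emptyset$ | $w,t$ have no parents and are not siblings |
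| $x\to y$ | $x$ | $\{w\}$ | paths are blocked at the non-collider $w$ or the collider $b$ |
| $a\to b$ | $y\leftrightarrow a$ | $\emptyset$ | treks from $b$ can reach only $a,c,x$ |
| $a\to c$ | $b\leftrightarrow a$ | $\emptyset$ | $b,c$ have no parents and are not siblings |
| $w\to y,\ t\to y$ | $w$ and $c\leftrightarrow t$ | $\emptyset$ | the instrument and $y$ have no parents and are not siblings |

Suppose the g-HT algorithm identifies an edge into $b$, $c$ or $y$, and consider the first step that does so.

- For $a\to b$, conditions 1 and 2 leave the candidates $y$ and $c$. Condition 4 excludes them because of $b\leftrightarrow x\to y$ and $b\leftrightarrow a\to c$.
- For $a\to c$, the candidates are $y$ and $b$. They are excluded by $c\leftrightarrow t\to y$ and $c\leftrightarrow a\to b$.
- For edges into $y$, conditions 1 and 4 force $Z\subseteq\{x,w\}$. Each of $x,w$ has half-treks to all three parents of $y$. So condition 3 forces $|E|=3>|Z|$.

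Thus no such step exists. ∎
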